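# The Optimal Time Horizon for the Graphon Approximation of Nonlinear Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider saturated opinion dynamics on a random graph with degree scale $\Delta$, sampled from a piecewise Lipschitz graphon that is bounded away from zero. Xing, Bizyaeva, and Johansson showed that the continuum model tracks these dynamics for a time of order $\log\Delta$, provided that $\Delta$ is at least logarithmic in the network size. We determine the optimal horizon and allow $\Delta$ to diverge arbitrarily slowly. At or below the bifurcation threshold, the horizon is infinite. Above it, the approximation holds up to time $\tau\log\Delta$ for every $\tau<1/\max\{\Lambda,2\mu\}$, where $\Lambda$ and $\mu$ are explicit collective and individual growth rates. If the edge probabilities stay away from one, this constant is optimal for every such graphon: for larger $\tau$, some fixed initial opinions and biases produce an error of order one with nonvanishing probability. For unbiased agents with nonnegative initial opinions, the error is $O(\Delta^{-1/2})$ in probability, uniformly in time and over bounded ranges of the attention parameter, including the bifurcation point.

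## I. INTRODUCTION

In opinion models with saturating interactions, a neutral population commits to an opinion once its attention to social exchange passes a threshold [2]. On a large random network, such a transition is naturally studied through a continuum equation over a graphon. The instability that creates the decision also amplifies sampling errors, so one needs to know how long the continuum prediction remains valid.

Xing, Bizyaeva, and Johansson [1, Theorem 1] considered networks with $N$ agents and degree scale $\Delta\gtrsim\log N$. They proved that the $L^2$ error stays below $\varepsilon$ up to time $C\log(\varepsilon^2\Delta)$. Their simulations remained accurate for longer, and they left the tightening of the bound open. This paper finds the best constant in front of $\log\Delta$ and gives conditions under which no time restriction is needed.

### A. Related Work

Continuum limits on sparse random graphs were established by Medvedev [4]. Oliveira and Reis [5] treated interacting diffusions on bounded time intervals for any diverging degree. Convergence uniformly in time is known under dissipativity assumptions [6]. Nondegenerate steady states persist on large graphs [7], and local bifurcations have been compared with their graphon versions in [8]. Han-Kwan and Nguyen [9] proved that a mean-field limit of Newtonian particles can break down in logarithmic time near an unstable state.

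The closest works are [1] and its sequel [3]. The sequel establishes the pitchfork bifurcation of the continuum model. It approximates the finite bifurcation threshold and, node by node, the emerging equilibria. It does not study the approximation of trajectories.

Several ideas used below come from other settings. Averaged errors in mean-field models are often of the order of the squared fluctuations [10]. The drift behind one of our lower bounds is the second-order shift of the leading eigenvalue found by Füredi and Komlós [11]. We also use graph regularization [12], a leave-one-out argument as in [13], Krasnosel'skii's method for concave monotone maps [14], and Cairoli's iteration of Doob's inequality [15].

### B. Contributions

We keep the model and the graphon assumption of [1].

First, we split the error into two parts (Theorem 1). Individual fluctuations have size $\Delta^{-1/2}$, but only an agent's self-reinforcement amplifies them. The error that feeds the collective instability has size about $\Delta^{-1}$. The resulting $L^2$ bound needs no relation between $\Delta$ and $\log N$. For $\Delta\ge\log N$ we also obtain a node-level bound.

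Second, we identify the optimal worst-case horizon above the bifurcation threshold (Theorem 2). The matching lower bound holds for every admissible graphon and all parameter values in this regime, provided that the edge probabilities stay away from one.

Third, we prove bounds for all times (Theorem 3). At or below the threshold they hold for arbitrary biases of bounded variation. Without bias, and under a sign condition above the threshold, they have the optimal order $\Delta^{-1/2}$ with constants that remain bounded across the bifurcation, where exponential stability is lost. The same rate follows for the branch of largest equilibria (Corollary 1).

### C. Outline

Section II describes the model and the problem. Section III states the results, Section IV evaluates them in an example, and Section V concludes. The proofs of the theorems are in the Appendix.

**Notation.** Let $\mathcal I=(0,1]$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathcal I)$, $\|\cdot\|_\infty$ for the supremum norm, and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. Put $\|f\|_V=\|f\|_\infty+\operatorname{Var}f$, where $\operatorname{Var}$ is total variation. This norm is submultiplicative and is finite for piecewise Lipschitz functions. A vector in $\mathbb R^N$ is identified with the step function that takes its $i$th entry on $\mathcal B_i=((i-1)/N,i/N]$. The operator $P$ averages a function over each cell $\mathcal B_i$. Positive constants $c,C$ may change from line to line and never depend on $N$, $\Delta$, or $t$.

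## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Nonlinear Opinion Dynamics

On a simple undirected graph with adjacency matrix $A=[a_{ij}]$, the opinions satisfy
$$\dot x_i=-\bar d x_i+uS\Big(\alpha x_i+\frac{\gamma}{\Delta}\sum_{j=1}^N a_{ij}x_j\Big)+b_i,\qquad S=\tanh. \tag{1}$$
The parameters are the damping $\bar d>0$, the attention $u>0$, the self weight $\alpha\ge0$, and the influence weight $\gamma>0$. The $b_i$ are biases, and $\Delta=N\kappa_N$ with $\kappa_N\in(0,1]$.

### B. Graphons and Random Graphs

A graphon is a symmetric measurable function $W:\mathcal I^2\to[0,1]$. Its operator is $(Tf)(y)=\int W(y,y')f(y')\,dy'$.

**Definition 1 (Random graph model).** Let $\bar a_{ij}$ be the average of $W$ over $\mathcal B_i\times\mathcal B_j$. The edges $\{i,j\}$, $i\ne j$, are present independently with probabilities $p_{ij}=\kappa_N\bar a_{ij}$.

**Assumption 1.** There is a finite partition of $\mathcal I$ into intervals such that $W$ is Lipschitz on each product of two of them. Moreover, $W\ge\varepsilon_W>0$.

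Under this assumption, $Tf$ is piecewise Lipschitz with constant $C\|f\|_1$, and
$$\|Tf\|_V\le C\|f\|_1,\qquad \|Pf\|_V\le\|f\|_V,\qquad \|f-Pf\|_p\le N^{-1/p}\|f\|_V\quad(p=1,2). \tag{2}$$
By Jentzsch's theorem for positive kernels, $\lambda=\|T\|_{L^2\to L^2}$ is a simple eigenvalue with a positive eigenfunction $\varphi$, normalized by $\|\varphi\|_2=1$. Since $\varphi=T\varphi/\lambda$, it is piecewise Lipschitz and bounded away from zero.

### C. Problem Formulation

The continuum model is
$$\dot\theta=\Phi(\theta)+b,\qquad \Phi(f):=-\bar d f+uS(\alpha f+\gamma Tf),\qquad\theta(0)=\theta_0. \tag{3}$$
As in [1], system (1) has initial state $P\theta_0$ and bias $Pb$. The error is $\xi(t)=x(t)-\theta(t)$. Let $\mathcal D_R$ be the set of data $(\theta_0,b)$ with $\|\theta_0\|_V,\|b\|_V\le R$. Define
$$k=\alpha+\gamma\lambda,\qquad u^*=\bar d/k,\qquad \mu=u\alpha-\bar d,\qquad \Lambda=uk-\bar d=\mu+u\gamma\lambda .$$
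Here $u^*$ is the bifurcation threshold of (3). At the neutral state, $\mu$ is the growth rate of a single agent and $\Lambda$ is that of the collective mode $\varphi$.

**Problem.** Find the longest time interval on which $\|\xi(t)\|_2\to0$ for all data as $\Delta\to\infty$, and give error bounds for all times when they exist.

## III. MAIN RESULTS

Assumption 1 holds throughout. Choose a confidence parameter $\ell\in[1,\log N]$ and set
$$\sigma=\frac1\Delta+\sqrt{\frac{\ell}{N\Delta}}=\frac{1+\sqrt{\ell\kappa_N}}{\Delta}.$$
Thus $\sigma=O(1/\Delta)$ when $\ell\kappa_N$ is bounded, and $\sigma\le2\sqrt{\log\Delta}/\Delta$ whenever $\Delta\ge e$. Lemma 1 in the Appendix provides an event $\Omega_N$, determined by the graph and $\ell$, with
$$\mathbb P(\Omega_N)\ge1-e^{-\ell}-e^{-\Delta}-N^{-1}.$$
For $\ell=\log N\le\Delta$, this is at least $1-3/N$. The upper bounds below hold for $\Delta\ge\Delta_0$. Their constants, including $\Delta_0$, may depend on $W,\bar d,\alpha,\gamma$ and on the quantities fixed in the statement, but not on $\ell$.

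### A. Approximation of Dynamics

For piecewise Lipschitz data, call a cell *regular* if its closure contains no breakpoint of $W$, $\theta_0$, or $b$. All but a bounded number of cells are regular.

**Theorem 1 (Two-scale error bound).** Fix $u$, $R$, and $\nu\ge0$ with $\nu>\mu$. Let $J(t)=\int_0^te^{\Lambda(t-s)+2\nu s}\,ds$.

(i) On $\Omega_N$, for all data in $\mathcal D_R$ and all $t\ge0$,
$$\|\xi(t)\|_2\le C\Delta^{-1/2}e^{\nu t}+C\sigma J(t).$$

(ii) Fix piecewise Lipschitz data and let $\Delta\ge\ell=\log N$. With probability at least $1-C/N$, for all $t\le\sqrt\Delta$ and all $y$ in regular cells,
$$|\xi(y,t)|\le C\sqrt{\frac{\log N}{\Delta}}\;e^{\nu t}+C\sigma J(t).$$

*Proof.* See Appendix B.

For example, if $\mu<0<\Lambda$, then $\nu=0$ gives $\|\xi(t)\|_2\le C(\Delta^{-1/2}+\sigma e^{\Lambda t})$. The next theorem shows that the horizon obtained from Theorem 1 cannot be extended.

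**Theorem 2 (Optimal horizon).** Fix $u>u^*$, let $\Delta\to\infty$, and put
$$\tau^*=\frac1{\max\{\Lambda,2\mu\}},\qquad \operatorname{Err}_N(\tau)=\sup_{0\le t\le\tau\log\Delta}\|\xi(t)\|_2 .$$

(i) Fix $R$ and $0<\tau<\tau^*$. On $\Omega_N$, we have $\operatorname{Err}_N(\tau)\le\Delta^{-c}$ for all data in $\mathcal D_R$.

(ii) Suppose that $\sup_N\kappa_N\|W\|_\infty<1$, and fix $\tau>\tau^*$. There are $\varepsilon>0$ and piecewise Lipschitz data, independent of $N$, such that
$$\liminf_{N\to\infty}\mathbb P\{\operatorname{Err}_N(\tau)>\varepsilon\}>0 .$$
If $\kappa_N\to0$ or $2\mu\ge\Lambda$, they can be chosen so that this probability tends to one.

*Proof.* See Appendix C.

**Remark 1.** The proof in [1] yields the constant $1/(2u(\alpha+\gamma)+2\bar d)$. Even with the exact growth rate, a Gronwall bound of the form $\Delta^{-1/2}e^{\Lambda t}$ reaches only $1/(2\Lambda)$. The constant $\tau^*$ is always larger than $1/(2\Lambda)$, and is twice as large when $2\mu\le\Lambda$.

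**Remark 2.** If $\mu<0$ and $\Delta/\log N\to\infty$, Theorem 1(ii) gives convergence uniformly over regular cells up to time $\tau\log\Delta$, for every $\tau<\tau^*$. The same holds for every $\mu$ if $\log\Delta/\log\log N\to\infty$.

### B. Approximation for All Times

**Theorem 3 (Uniformity across the bifurcation).** Fix $R,U,c_0,t_0>0$. Statements (i) and (ii) hold on $\Omega_N$, simultaneously for all $u\in(0,U]$ and all data in $\mathcal D_R$, with constants independent of $u$.

(i) If $u\le u^*$, then $\sup_{t\ge0}\|\xi(t)\|_2\le C\sigma^{1/3}$.

(ii) If $b=0$, then $\sup_{t\ge0}\|\xi(t)\|_2\le C\sqrt\sigma$ in each of the following cases:

- (a) $u\le u^*$;
- (b) $\theta_0\ge0$ and $\int\theta_0\ge c_0$;
- (c) $U\alpha<\bar d$ and $\theta(\cdot,t_0)\ge c_0$.

(iii) Suppose that $\Delta\to\infty$ and $\sup_N\kappa_N\|W\|_\infty<1$. For $b=0$, $\theta_0=\varphi$, and any fixed $u>0$, we have $\sup_{t\le1}\|\xi(t)\|_2\ge c\Delta^{-1/2}$ with probability tending to one.

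*Proof.* See Appendix D.

Taking $\ell$ fixed and large, part (ii) gives an error $O(\Delta^{-1/2})$ in probability as $\Delta\to\infty$. Part (iii) shows that this order is optimal. Case (c) allows initial opinions of both signs. By symmetry, the signs in (b) and (c) may be reversed.

### C. Approximation of Equilibria and Opinion Distributions

**Corollary 1.** Let $b=0$ and fix $U$. Systems (1) and (3) have largest equilibria $x_u^+$ and $\theta_u^+$, and on $\Omega_N$,
$$\sup_{0<u\le U}\|x_u^+-\theta_u^+\|_2\le C\sqrt\sigma .$$
The same bound holds for the 2-Wasserstein distance between their opinion distributions.

*Proof.* The constant $U/\bar d$ is a supersolution of both systems and bounds all their equilibria. By comparison (Appendix A), the solutions starting there decrease to the largest equilibria. Apply case (b) of Theorem 3(ii) and let $t\to\infty$. Evaluating both equilibria at one uniform point of $\mathcal I$ couples their distributions. ∎

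Operator-norm concentration locates the finite threshold only to within $\Delta^{-1/2}$. On a square-root branch, this would allow an error of order $\Delta^{-1/4}$ near $u^*$. The corollary shows that no such loss occurs.

## IV. EXAMPLE

The two-block graphon of [1] has blocks of sizes $0.9$ and $0.1$, with values $0.1$ and $0.5$ within the blocks and $0.2$ between them. Hence $\lambda=0.07+\sqrt{0.004}\approx0.1332$. Take $\bar d=\gamma=1$ and $\alpha=1/2$, so that $u^*\approx1.579$. The formulas above give the following coefficients of $\log\Delta$.

| $u$ | From the proof in [1] | Optimal | Limiting mechanism |
|---|---|---|---|
| 1.5 | 0.154 | $\infty$ | none |
| 1.7 | 0.141 | 13.07 | collective drift |
| 3 | 0.091 | 1 | individual fluctuations |

## V. CONCLUSIONS

Sampling the network produces individual fluctuations and a much smaller collective error. Separating them gives the optimal worst-case horizon and, for unbiased agents under a sign condition, an optimal error bound across the bifurcation. We do not determine whether the exponent $1/3$ in Theorem 3(i) is sharp, or whether Theorem 3 has a node-level version.

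## APPENDIX

### A. Basic Estimates

Let $\hat T=\Delta^{-1}AP$ and $E=\hat T-PTP$. The operator $E=EP$ is self-adjoint and acts on vectors by the matrix $\Delta^{-1}[a_{ij}-\kappa_N\bar a_{ij}]$. The network term in (1) is $\gamma\hat Tx=\gamma PTx+\gamma Ex$.

We use the following case of [12, Theorem 2.1]. Let $d=\max_{ij}Np_{ij}$. With probability at least $1-N^{-1}$, deleting the edges incident to any set of at most $10N/d$ vertices gives an adjacency matrix $A'$ with $\|A'-\mathbb EA\|\le C(\sqrt d+\sqrt{d'})$. Here $d'$ is the maximal remaining degree, and the norm is the spectral norm.

**Lemma 1.** For $\Delta\ge\Delta_0$ there is an event $\Omega_N$, of probability at least $1-e^{-\ell}-e^{-\Delta}-N^{-1}$, on which, for all bounded measurable $f,g$,
$$\|Ef\|_2\le C\Delta^{-1/2}\|f\|_2+C\Delta^{-2}\|f\|_\infty, \tag{4}$$
$$|\langle f,Eg\rangle|\le C\sigma\|f\|_V\|g\|_V. \tag{5}$$

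*Proof.* Let $d_i$ be the degrees and $\mathcal H=\{i:d_i>8\Delta\}$. Since $\mathbb Ee^{d_i}\le e^{2\Delta}$, we have $\mathbb E[d_i^2;\,i\in\mathcal H]\le64\Delta^2e^{-6\Delta}$. By Markov's inequality, $\sum_{i\in\mathcal H}d_i^2\le N\Delta^{-2}$ with probability at least $1-e^{-\Delta}$. In that case $|\mathcal H|\le N/\Delta$.

Delete the edges incident to $\mathcal H$. The cited theorem gives $\|A'-\mathbb EA\|\le C\sqrt\Delta$. The diagonal matrix $[\kappa_N\bar a_{ij}]-\mathbb EA$ has norm at most one. If $d_i''$ is the number of deleted edges at $i$, then
$$\sum_i(d_i'')^2\le\sum_{i\in\mathcal H}d_i^2+8\Delta\sum_{i\in\mathcal H}d_i\le2N\Delta^{-2}.$$
Thus $\|\Delta^{-1}(A-A')Pf\|_2\le\sqrt2\,\Delta^{-2}\|f\|_\infty$, and (4) follows.

For (5), let $Z_{nn'}=\sum_{i\le n,\;j\le n',\;i<j}(a_{ij}-p_{ij})$ and $|\vartheta|\le1$. Both $n\mapsto\max_{n'}e^{\vartheta Z_{nn'}/2}$ and $n'\mapsto e^{\vartheta Z_{Nn'}/2}$ are submartingales. Two applications of Doob's $L^2$ inequality give
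$$\mathbb E\max_{n,n'}e^{\vartheta Z_{nn'}}\le16\,\mathbb Ee^{\vartheta Z_{NN}}\le16e^{\vartheta^2N\Delta}.$$
Taking $\vartheta=\pm\sqrt{\ell/(N\Delta)}$ shows that $\max|Z_{nn'}|\le6\sqrt{\ell N\Delta}$, except with probability $32e^{-5\ell}\le e^{-\ell}$. On this event,
$$|\langle\mathbb 1_{(0,n/N]},E\mathbb 1_{(0,n'/N]}\rangle|\le\frac{|Z_{nn'}+Z_{n'n}|}{N\Delta}+\frac1N\le13\sigma .$$
Finally, $Pf=\sum_nc_n\mathbb 1_{(0,n/N]}$ with $\sum_n|c_n|\le\|f\|_V$, and likewise for $g$. ∎

We also use three elementary facts.

*Boundedness.* For $u\le U$ and data in $\mathcal D_R$, the solutions of (1) and (3) are bounded by $M=R+(U+R)/\bar d$. Their time derivatives are therefore bounded too.

*Scalar estimate.* Suppose $\dot p=-\bar dp+uS(\alpha p+h)+b$, and $\tilde p$ solves the same equation with inputs $\tilde h,\tilde b$. Since $0\le S'\le1$,
$$|p-\tilde p|(t)\le e^{\mu t}|p-\tilde p|(0)+\int_0^te^{\mu(t-s)}\big(u|h-\tilde h|+|b-\tilde b|\big)\,ds. \tag{6}$$

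*Comparison.* If bounded functions satisfy $\dot p-\Phi(p)\le\dot{\tilde p}-\Phi(\tilde p)$ and $p\le\tilde p$ initially, then $p\le\tilde p$ afterwards. This follows from Gronwall's inequality for $\|(p-\tilde p)_+\|_\infty$, because $S$ is increasing and $T$ is positive. The same argument applies to (1) and to linear equations with a bounded positive coupling operator.

### B. Proof of Theorem 1

Introduce two auxiliary systems, both driven by the mean field of the actual network trajectory:
$$\dot z=-\bar dz+uS(\alpha z+\gamma Tx)+b,\qquad z(0)=\theta_0,$$
$$\dot{\bar z}=-\bar d\bar z+uS(\alpha\bar z+\gamma PTx)+Pb,\qquad \bar z(0)=P\theta_0 .$$
Put $w=x-\bar z$, $v=z-\theta$, and $\eta=T(x-z)$. Then $z$ solves the continuum model with a perturbed bias:
$$\dot z=\Phi(z)+b+\beta,\qquad|\beta|\le u\gamma|\eta|. \tag{7}$$
By (6), $|v(t)|\le u\gamma\int_0^te^{\mu(t-s)}(T|v|+|\eta|)\,ds$. The operator $T$ has norm $\lambda$ with respect to the norm $\|f/\varphi\|_\infty$. Gronwall's inequality therefore gives
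$$\|v(t)\|_\infty\le C\int_0^te^{\Lambda(t-s)}\|\eta(s)\|_\infty\,ds. \tag{8}$$

The key estimate says that $\eta$ is much smaller than $x-z$, and that both scale with the recent amplitude of the opinions.

**Lemma 2.** Fix $R,U$, $\nu\ge0$, and $\omega>0$. Define
$$m(t)=\Delta^{-1}+\|b\|_V+e^{-\omega t}\|\theta_0\|_V+\sup_{s\le t}e^{-\omega(t-s)}\|x(s)\|_2 .$$
On $\Omega_N$, for all $u\le U$ with $\mu\le\nu-2\omega$, all data in $\mathcal D_R$, and all $t\ge0$,
$$\|x(t)-z(t)\|_2\le C\Delta^{-1/2}e^{\nu t}m(t),\qquad\|\eta(t)\|_\infty\le C\sigma e^{2\nu t}m(t).$$

*Proof.* We have $m\le C$, and $e^{\omega t}m(t)$ is nondecreasing. Hence
$$e^{\mu(t-s)}m(s)\le e^{(\nu-\omega)(t-s)}m(t)\qquad(s\le t). \tag{9}$$
Apply (6) to $\bar z$ at two points and sum over a partition. Apply it also to $\bar z$ and the zero solution, and to $z$ and $\bar z$. With (2) and (9), this yields
$$\|\bar z(t)\|_V\le Ce^{\nu t}m(t),\qquad\|z(t)-\bar z(t)\|_p\le CN^{-1/p}e^{\nu t}m(t)\quad(p=1,2). \tag{10}$$
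Since $m\ge\Delta^{-1}$, (4) gives $\|Ex\|_2\le C\Delta^{-1/2}m$. Applying (6) to $x$ and $\bar z$ gives
$$\|w(t)\|_2\le C\Delta^{-1/2}e^{\nu t}m(t). \tag{11}$$
As $N\ge\Delta$, the first claim follows.

Let $g=S'(\alpha\bar z+\gamma PTx)\in(0,1]$ and $\zeta=\alpha w+\gamma Ex$. Taylor's formula gives
$$\dot w=(u\alpha g-\bar d)w+u\gamma g\,Ex+q,\qquad|q|\le u\min\{\zeta^2,|\zeta|\}.$$
In particular, $\|q(t)\|_1\le C\Delta^{-1}e^{2\nu t}m(t)^2$. Define the step functions
$$G_{ts}=\exp\int_s^t(u\alpha g(r)-\bar d)\,dr,\qquad K_{ts}=u\gamma\,G_{ts}\,g(s).$$
Then
$$w(t)=\int_0^t\big[K_{ts}Ex(s)+G_{ts}q(s)\big]\,ds. \tag{12}$$
Substitute $x=\bar z+w$ and use the symmetry of $E$. For any bounded $f$,
$$\langle f,w(t)\rangle=\int_0^t\Big[\langle fK_{ts},E\bar z(s)\rangle+\langle E(fK_{ts}),w(s)\rangle+\langle fG_{ts},q(s)\rangle\Big]ds. \tag{13}$$

We have $0<G_{ts}\le e^{\mu(t-s)}$. Also $\operatorname{Var}g(r)\le Ce^{\nu r}$ by (2) and (10). Consequently,
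$$\|K_{ts}\|_\infty\le Ce^{\mu(t-s)},\qquad\|K_{ts}\|_V\le C(1+t-s)e^{\mu(t-s)+\nu t}.$$
Let $\|f\|_V\le C$. Estimate the first term of (13) by (5) and (10), the second by (4) and (11), and the third by the bound on $\|q\|_1$. Each is at most
$$C\sigma(1+t-s)\,e^{\mu(t-s)+\nu t+\nu s}m(s)\le C\sigma(1+t-s)\,e^{-\omega(t-s)}e^{2\nu t}m(t)$$
in absolute value. Therefore $|\langle f,w(t)\rangle|\le C\sigma e^{2\nu t}m(t)$.

Finally, $\eta(y,t)=\langle W(y,\cdot),w(t)+\bar z(t)-z(t)\rangle$ and $\sup_y\|W(y,\cdot)\|_V\le C$. The second claim follows from (10) with $p=1$, since $1/N\le\sigma$. ∎

*Part (i).* Write $\xi=(x-z)+v$ and use (8) and Lemma 2 with $2\omega=\nu-\mu$. This also gives $\|v(t)\|_\infty\le C\sigma J(t)$.

*Part (ii).* With probability at least $1-C/N$, the event $\Omega_N$ holds, all degrees are at most $8\Delta$, and $\|E\|\le C\Delta^{-1/2}$. The last bound is the cited theorem with no edges deleted. Then $\|\hat T\|\le\lambda+C\Delta^{-1/2}$. Each row of the matrix of $E$ has Euclidean norm at most $C\Delta^{-1/2}$ and absolute sum at most $9$.

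Let $x^{[i]}$ solve (1) with the edges at $i$ removed, and let $D_j=|x_j-x_j^{[i]}|$ for $j\ne i$. Then
$$\dot D_j\le\mu D_j+\frac{u\gamma}\Delta\sum_{l\ne i}a_{jl}D_l+\frac{u\gamma M}{\Delta}a_{ij}.$$
For $t\le\sqrt\Delta$, the Euclidean norm of $D(t)$ is thus at most
$$C\Delta^{-1/2}\int_0^te^{(\Lambda+C\Delta^{-1/2})s}\,ds\le C\Delta^{-1/2}J(t).$$
It follows that $|(Ex)_i|\le|(Ex^{[i]})_i|+CJ(t)/\Delta+C/N$.

The bounded vector $x^{[i]}(t)$ is independent of the edges at $i$. By Bernstein's inequality and a union bound, with probability at least $1-C/N$,
$$|(Ex^{[i]}(t))_i|\le C\sqrt{\log N/\Delta}$$
for all $i$ and all $t\in N^{-1}\mathbb Z\cap[0,\sqrt\Delta]$. Between grid points this quantity changes by at most $C/N$.

Since $\Lambda-\mu=u\gamma\lambda$, we have $u\gamma\int_0^te^{\mu(t-s)}J(s)\,ds\le J(t)/\lambda$. So (6) gives
$$\|w(t)\|_\infty\le C\sqrt{\log N/\Delta}\;e^{\nu t}+CJ(t)/\Delta .$$
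On regular cells, (6) also gives $|\bar z-z|\le Ce^{\nu t}/N$. The result follows from $\xi=w+(\bar z-z)+v$. ∎

### C. Proof of Theorem 2

For part (i), choose $\nu>\max\{\mu,0\}$ with $2\nu\tau<1$. Apply Theorem 1(i) with the bounds $J(t)\le te^{\max\{\Lambda,2\nu\}t}$ and $\sigma\le2\sqrt{\log\Delta}/\Delta$.

Part (ii) needs lower bounds on the sampling noise. For a step function $f$ and $1\le j\le N/4$, put $\nabla_jf=f_{2j}-f_{2j-1}$. Let $Y=\langle\varphi,E\varphi\rangle$.

**Lemma 3.** Suppose that $\Delta\to\infty$ and $\sup_N\kappa_N\|W\|_\infty<1$. There is $c_1>0$ such that, with probability tending to one,
$$\#\{j:|\nabla_jE\varphi|\ge c_1\Delta^{-1/2}\}\ge\frac N8,\qquad\|E\varphi\|_2^2\ge\frac{c_1^2}{16\Delta},\qquad\|E\varphi\|_4^4\le\frac1\Delta. \tag{14}$$
Moreover, $\mathbb EY^2\le C/(N\Delta)$, and $\liminf_N\mathbb P\{Y\ge C'/N\}>0$ for each fixed $C'$.

*Proof.* Let $n=\lfloor N/4\rfloor$ and condition on the edges within $\{1,\dots,2n\}$. Up to an additive constant, $\Delta\nabla_jE\varphi$ equals $\sum_{l>2n}(a_{2j,l}-a_{2j-1,l})(P\varphi)_l$. These sums are independent for different $j$. Each has independent bounded terms and variance at least $c\Delta$.

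By the Berry–Esseen theorem, $|\nabla_jE\varphi|\ge c_1\Delta^{-1/2}$ has conditional probability at least $3/4$ for small $c_1$ and large $\Delta$. Hoeffding's inequality gives the first bound in (14), which implies the second. The third follows from $\mathbb E(E\varphi)_i^4\le C\Delta^{-2}$ and Markov's inequality.

The variable $Y$ has mean $O(1/N)$ and variance of exact order $1/(N\Delta)\ge N^{-2}$. Its centered version is a sum of independent terms of size $O(1/(N\Delta))$. This gives the second-moment bound, and the central limit theorem gives the last claim. ∎

Set $t_N=\tau\log\Delta$. For a small fixed $\delta>0$, take the data
$$\theta_0=\delta\varphi,\qquad b=\bar d\delta\varphi-uS(k\delta\varphi).$$
Then $\theta(t)\equiv\delta\varphi$, $\|b\|_V\le C\delta$, and $Ex=\delta E\varphi+E\xi$. We work on the intersection of $\Omega_N$ with (14). Constants below do not depend on $\delta$.

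#### Case 1: $2\mu\ge\Lambda$

Here $\mu>0$. Take $\ell=\log N$. We first record two facts valid for all parameters and all piecewise Lipschitz data. By (4) and the boundedness of $\dot x$,
$$\Big\|\sup_{s\le t}|Ex(s)|\Big\|_2\le\|Ex(0)\|_2+\int_0^t\|E\dot x\|_2\,ds\le C(1+t)\Delta^{-1/2}. \tag{15}$$
If both cells of pair $j$ are regular, subtracting their equations gives
$$\frac d{dt}\nabla_jx=(u\alpha g_j-\bar d)\nabla_jx+u\gamma g_j\nabla_jEx+O(N^{-1}),\qquad\nabla_jx(0)=O(N^{-1}). \tag{16}$$
Here $g_j(t)$ is the divided difference of $S$ between the arguments of the two agents.

Choose $\mu'\in(1/(2\tau),\mu)$ and $r_0>0$ such that $u\alpha S'(h)-\bar d\ge\mu'$ for $|h|\le2\alpha r_0$. Suppose that $\|\xi\|_2\le\delta^2$ on $[0,t_N]$. Then $\|x\|_2\le2\delta$ there. By (15), all but $o(N)$ agents satisfy $|(\hat Tx)_i|\le C\delta$ throughout $[0,t_N]$.

For such an agent, $x_i=r_0$ implies $\dot x_i\ge\mu'r_0-C\delta>0$, and the symmetric statement holds at $-r_0$. Once the agent leaves $(-r_0,r_0)$, it therefore stays outside until $t_N$. At time $t_N$, at most $C\delta^2N$ agents are outside. Hence, for all but $(C\delta^2+o(1))N$ agents, the argument of $S$ stays in $[-2\alpha r_0,2\alpha r_0]$.

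Let $F=\int_0^{t_N}e^{-\mu's}|E\xi(s)|\,ds$. By (4), $\|F\|_2\le C\delta^2\Delta^{-1/2}$ for large $\Delta$. So $F_i\le\delta^{3/2}\Delta^{-1/2}$ for all but $C\delta N$ agents.

For small $\delta$ and large $N$, some regular pair counted in (14) contains none of these exceptional agents. For this pair, $u\alpha g_j-\bar d\in[\mu',\mu]$ and $g_j\ge c$ throughout. Solving (16) gives
$$|\nabla_jx(t_N)|\ge e^{\mu't_N}\Big[(c\delta-C\delta^{3/2})\Delta^{-1/2}-\frac CN\Big]\ge c\delta\,\Delta^{\mu'\tau-1/2}\longrightarrow\infty .$$
This contradicts $|x|\le M$. Thus $\operatorname{Err}_N(\tau)>\delta^2$ with probability tending to one.

#### Case 2: $\Lambda>2\mu$

Choose $\nu$ and $\Lambda'$ with $\max\{\mu,0\}<\nu$ and $\max\{2\nu,1/\tau\}<\Lambda'<\Lambda$. In Step 1 we choose $\ell$ with $\ell\kappa_N$ bounded, so that $\sigma\le C/\Delta$. We then choose a large time $t_1$, then a small $\delta$, and finally let $N\to\infty$. In particular, we may assume $\Delta^{-1/2}\le\delta$.

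Constants $c,C$ are independent of $t_1$, whereas constants in $O(\cdot)$ may depend on it. We write $\epsilon(t_1)$ for bounds that tend to zero as $t_1\to\infty$, uniformly in $\delta$ and $N$.

Suppose that $\|\xi\|_2\le\delta/2$ on $[0,t_N]$. Then $m\le C\delta$ there, and Lemma 2 gives
$$\|x-z\|_2\le C\delta\Delta^{-1/2}e^{\nu t},\qquad\|\eta\|_\infty\le C\delta\Delta^{-1}e^{2\nu t}\qquad(t\le t_N). \tag{17}$$
By (10), there is a constant $C_2$, independent of $\ell$, such that
$$\lambda\int_0^{t_N}e^{-\Lambda t}|\langle\varphi,\bar z-z\rangle|\,dt\le\frac{C_2\delta}{\Lambda N}. \tag{18}$$

*Step 1: the event.* Let $c_2=c_1^2/(32\lambda)$. We additionally require
$$Y+\lambda^{-1}\|E\varphi\|_2^2-C_2/N\ge c_2/\Delta. \tag{19}$$
If $\kappa_N\to0$, take $\ell=\min\{1/\kappa_N,\log N\}$. Both $Y$ and $1/N$ are then $o(1/\Delta)$ in probability. So $\Omega_N$, (14), and (19) hold together with probability tending to one.

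In general, (19) follows from (14) and $Y\ge C_2/N$. By Lemma 3, a sufficiently large constant $\ell$ makes the probability of the intersection bounded away from zero for large $N$. It remains to reach a contradiction on this intersection.

*Step 2: the drift on $[0,t_1]$.* By (8), (17), and (4),
$$\|v\|_\infty=O(\delta/\Delta),\qquad\|\xi\|_2=O(\delta\Delta^{-1/2})=O(\delta^2),\qquad\|E\xi\|_2=O(\delta/\Delta).$$
By (2) and (10), $\|\alpha\bar z+\gamma PTx\|_V=O(\delta)$. Hence $\|g-1\|_V=O(\delta)$ and
$$\|K_{ts}-u\gamma e^{\mu(t-s)}\|_V=O(\delta).$$
Use $\|S(h)-h\|_V\le\|h\|_V^3$ and $Tx=\delta\lambda\varphi+T\xi$ in the equation for $\bar z$. The function $p=\bar z-\delta P\varphi$ then satisfies $p(0)=0$ and $\|\dot p-\mu p\|_V=O(\delta^2)$. Therefore $\|\bar z-\delta P\varphi\|_V=O(\delta^2)$.

By (6), $|\zeta|\le\zeta_1+\zeta_2$ with nonnegative functions $\zeta_1=O(\delta)|E\varphi|$ and $\|\zeta_2\|_2=O(\delta/\Delta)$. Thus $|q|\le u(4\zeta_1^2+2\zeta_2)$, and (14) gives $\|q\|_2=O(\delta^2\Delta^{-1/2})$. Define
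$$k_1(t)=u\gamma\int_0^te^{\mu(t-s)}\,ds,\qquad k_2(t)=u\gamma\int_0^te^{\mu(t-s)}k_1(s)\,ds.$$
Formula (12) now gives $\|w(t)-\delta k_1(t)E\varphi\|_2=O(\delta^2\Delta^{-1/2})$.

Insert these expansions in (13) with $f=\varphi$. Bound the remainders by (5), (4), and $\|q\|_1=O(\delta^2/\Delta)$, respectively. The result is
$$\langle\varphi,w(t)\rangle=\delta k_1(t)Y+\delta k_2(t)\|E\varphi\|_2^2+O(\delta^2/\Delta).$$
We have $\int_0^\infty e^{-\Lambda t}k_j(t)\,dt=1/(\Lambda\lambda^j)$ for $j=1,2$, and $|Y|+\|E\varphi\|_2^2\le C/\Delta$ by Lemma 1. Also $\langle\varphi,\eta\rangle=\lambda\langle\varphi,w+\bar z-z\rangle$. With (18) and (19), we obtain
$$\int_0^{t_1}e^{-\Lambda t}\langle\varphi,\eta(t)\rangle\,dt\ge\frac\delta\Delta\Big(\frac{c_2}\Lambda-\epsilon(t_1)-O(\delta)\Big). \tag{20}$$

*Step 3: pointwise positivity at $t_1$.* On $[0,t_1]$, the arguments of $S$ in the equations for $z$ and $\theta$ are $O(\delta)$. Hence, in supremum norm,
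$$\dot v=(\mu+u\gamma T)v+u\gamma\eta+O(\delta^2/\Delta),\qquad v(0)=0.$$
Let $\lambda'\in[0,\lambda)$ bound from above the spectrum of $T$ on $\varphi^\perp$. For bounded $f\perp\varphi$, the identity $e^{rT}f=f+T\int_0^re^{sT}f\,ds$ gives $\|e^{rT}f\|_\infty\le(1+re^{\lambda'r})\|f\|_\infty$. So $e^{r(T-\lambda)}\to\varphi\langle\varphi,\cdot\rangle$ as $r\to\infty$, in the operator norm on bounded functions.

Duhamel's formula, (17), and dominated convergence (using $2\nu<\Lambda$) yield
$$\Big\|e^{-\Lambda t_1}v(t_1)-u\gamma\,\varphi\int_0^{t_1}e^{-\Lambda t}\langle\varphi,\eta\rangle\,dt\Big\|_\infty\le\frac\delta\Delta\big(\epsilon(t_1)+O(\delta)\big).$$
Put $c_3=u\gamma c_2/(2\Lambda)$. By (20), for large $t_1$ and then small $\delta$,
$$v(t_1)\ge c_3\,\delta\Delta^{-1}e^{\Lambda t_1}\varphi .$$

*Step 4: nonlinear growth.* Let $a(t)=c_3\delta\Delta^{-1}e^{\Lambda t_1+\Lambda'(t-t_1)}$. It reaches $\delta$ at a time $t_2=(\log\Delta)/\Lambda'+O(1)<t_N$. On $[t_1,t_2]$, the inequality $S'(h)\ge1-h^2$ and (17) give
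$$\Phi((\delta+a)\varphi)+b\ge(\Lambda-C\delta^2)a\varphi,\qquad|\beta|\le Ce^{-(\Lambda-2\nu)t_1}a\varphi .$$
Choose $t_1$ and $\delta$ so that also $C\delta^2+Ce^{-(\Lambda-2\nu)t_1}\le\Lambda-\Lambda'$. Then $(\delta+a)\varphi$ is a subsolution of (7), and $v(t_2)\ge\delta\varphi$. By (17), $\|x(t_2)-z(t_2)\|_2=O(\Delta^{\nu/\Lambda'-1/2})\to0$. Thus $\|\xi(t_2)\|_2>\delta/2$ for large $N$, a contradiction. ∎

### D. Proof of Theorem 3

Fix $u_1>u^*$ with $u_1\alpha<\bar d$, taking $u_1\ge U$ in case (c). Define $M$ with $\max\{U,u_1\}$ in place of $U$. For $u\le u_1$, Lemma 2 applies with $\nu=0$ and $2\omega=\bar d-u_1\alpha$. In this range $\|x-z\|_2\le C\Delta^{-1/2}$ and $\|\eta\|_\infty\le C\sigma m$ for all times, so it suffices to bound $v$.

*Part (i).* Since $S'$ is even and decreasing on $[0,\infty)$, we have $|S(h)-S(h')|\le2S(|h-h'|/2)$. By (7), $p=|v|/2$ therefore satisfies $\dot p\le\Phi(p)+C\sigma$. For $u\le u^*$ and $0\le a\le1$, we have $\Phi(a\varphi)\le-ca^3$. Comparison with $a\varphi$, where $a=(C\sigma/c)^{1/3}$, proves the claim.

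*Part (ii).* The function $\psi(h)=S(h)/h$ satisfies $\psi'(h)\le-ch$ on bounded subsets of $[0,\infty)$. Hence, for $h\ge0$ and $\rho\ge1/2$ in bounded sets,
$$\operatorname{sgn}(\rho-1)\,\big(\rho S(h)-S(\rho h)\big)\ge c\,|\rho-1|\,h^3. \tag{21}$$
Let $\bar u=\max\{u,u^*\}$, and let $a$ solve
$$\dot a=-\bar da+\bar uS(ka),\qquad a(0)=M. \tag{22}$$
This function is positive and decreasing, and $\dot a\ge-Ca^3$. So $a(s)\le C\sqrt{1+t-s}\;a(t)\le Ce^{\omega(t-s)}a(t)$ for $s\le t$. If $u\le u^*$, then also $\dot a\le-ca^3$, and $a(t)\le C(1+t)^{-1/2}$.

*Step 1: an envelope for $u\le u_1$.* Let $\tilde a=\max\{a,L\sqrt\sigma\}$, where $L\ge1$ is chosen below and $\Delta_0$ is so large that $L\sqrt\sigma\le M$. This is a supersolution of (22), because the right side of (22) is nonpositive at every level that $a$ reaches. Put $p=2\tilde a\varphi/\inf\varphi$. By (21), $\dot p-\Phi(p)\ge c\tilde a^3$.

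Insert $\|x\|_2\le\|z\|_\infty+C\Delta^{-1/2}m$ in the definition of $m$ and absorb the last term. This gives
$$m(t)\le2\Big(\Delta^{-1}+Re^{-\omega t}+\sup_{s\le t}e^{-\omega(t-s)}\|z(s)\|_\infty\Big).$$
As long as $|z|\le2p$, we thus have $m\le C\tilde a$ with $C$ independent of $L$, and $|\beta|\le C\sigma\tilde a\le C\tilde a^3/L^2$. For large $L$, comparison with $\pm p$ improves the bound to $|z|\le p$. By continuity, and by comparison for $\theta$, we have for all $t\ge0$
$$|z|,\,|\theta|\le C\tilde a(t),\qquad\|\eta(t)\|_\infty\le C\sigma\tilde a(t). \tag{23}$$

*Step 2: case (a).* Here $\Lambda\le0$. For $t\le1/\sigma$, (8) and (23) give
$$\|v(t)\|_\infty\le C\sigma\int_0^t\big((1+s)^{-1/2}+\sqrt\sigma\big)\,ds\le C\sqrt\sigma .$$
For $t\ge1/\sigma$, (23) gives $|v|\le C\tilde a\le C\sqrt\sigma$. From now on we may assume $u\ge u^*$.

*Step 3: case (c).* A small constant multiple of $a\varphi$ is a subsolution of (3). Hence
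$$\theta(t)\ge c\,a(t)\qquad(t\ge t_0). \tag{24}$$
On $[0,t_0]$, (8) gives $|v|\le C\sigma$. Fix $t_*\ge t_0$ and put $\varrho=L'\sigma/a(t_*)^2$, where $L'\ge L^2$ is a large constant. If $\varrho>1/2$, then (23) gives $|v(t_*)|\le C\sqrt\sigma$.

If $\varrho\le1/2$, then $\tilde a=a$ on $[0,t_*]$, and there $|\beta|\le C\sigma a\le C\varrho a^3/L'$. By (21) and (24), the functions $p_\pm=(1\pm\varrho)\theta$ satisfy
$$\pm\big(\dot p_\pm-\Phi(p_\pm)\big)\ge c\varrho a^3\qquad\text{on }[t_0,t_*].$$
For large $L'$, they are a supersolution and a subsolution of (7). They enclose $z(t_0)$, since $\varrho\,\theta(t_0)\ge c_0L'\sigma/M^2$. Therefore
$$|v(t_*)|\le\varrho\,\theta(t_*)\le C\varrho\,a(t_*)=C\sqrt{L'\sigma\varrho}\le C\sqrt\sigma .$$

*Step 4: case (b).* Here $x\ge0$ and $\theta(t)\ge e^{-\bar dt}\theta_0\ge0$. So $T\theta\ge c$ on $[0,1]$, and $\theta(1)\ge c$. For $u\le u_1$, Step 3 applies with $t_0=1$.

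Let $u\in[u_1,U]$. Then $a\ge c$, and the subsolution used for (24) gives $\theta\ge c$ for $t\ge1$. Lemma 2 with $\nu=U\alpha$ and $2\omega=\bar d$, together with (8), gives $\|\xi(1)\|_2\le C\Delta^{-1/2}$ uniformly in $u$.

Put $h=\alpha\theta+\gamma T\theta$ and $h'=\alpha x+\gamma Tx$. For $t\ge1$, as long as $\|\xi\|_2$ stays below a small constant, both take values in a fixed compact subset of $(0,\infty)$. Strict concavity of $S$ then gives a constant $\epsilon\in(0,1)$ such that $|S(h')-S(h)|\le(1-\epsilon)\psi(h)|h'-h|$. Hence
$$\partial_t|\xi|\le-\bar d|\xi|+(1-\epsilon)u\psi(h)\big(\alpha|\xi|+\gamma T|\xi|\big)+r,\qquad r=u\gamma|(\hat T-T)x| .$$
By (2) and (4), $\|r\|_2\le C\Delta^{-1/2}$.

Since $\dot\theta=-\bar d\theta+u\psi(h)h$, the ratio $\rho=|\xi|/\theta$ satisfies
$$\dot\rho\le\chi\big[(1-\epsilon)Q\rho-\rho\big]+Cr,\qquad\chi=\frac{u\gamma\psi(h)\,T\theta}{\theta}\in[c,C],\qquad Qf=\frac{T(\theta f)}{T\theta}.$$
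The operator $Q$ is positive, $Q1=1$, and $\|Qf\|_\infty\le C\|f\|_2$.

Let $\rho_1$ solve $\dot\rho_1=-\chi\rho_1+Cr$ with $\rho_1(1)=\rho(1)$. Then $\|\rho_1\|_2\le C\Delta^{-1/2}$. The difference $\rho_2=\rho-\rho_1$ vanishes at $t=1$ and satisfies
$$\dot\rho_2\le\chi\big[(1-\epsilon)Q\rho_2-\rho_2+C\Delta^{-1/2}\big].$$
Comparison with a constant gives $\rho_2\le C\Delta^{-1/2}/\epsilon$. Since $\rho\ge0$, we obtain $\|\xi\|_2\le C\Delta^{-1/2}$. For large $\Delta$, the smallness condition on $\|\xi\|_2$ therefore never fails, and the bound holds for all times.

*Part (iii).* Take $\ell=\log N$. By (14) and (15), with probability tending to one, at least $N/10$ regular pairs satisfy $|\nabla_jE\varphi|\ge c_1\Delta^{-1/2}$ and $g_j\ge c$ on $[0,1]$. For these pairs, (6) gives $\nabla_jP\theta(t)=O(1/N)$. So (16) yields, for $t\le1$,
$$|\nabla_jP\xi(t)|\ge ct\Delta^{-1/2}-C\int_0^t\big|\nabla_jE(x(s)-x(0))\big|\,ds-\frac CN .$$
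By (4), $\|E(x(s)-x(0))\|_2\le Cs\Delta^{-1/2}$. Minkowski's inequality over these pairs gives
$$\|\xi(t)\|_2\ge\|P\xi(t)\|_2\ge(ct-Ct^2)\Delta^{-1/2}-C/N .$$
A small fixed $t>0$ completes the proof. ∎
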